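# A Parameterized Dichotomy for Chamberlin–Courant Voting and Weighted Maximum Coverage on All Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner determination for Chamberlin–Courant approval voting (CCAV) is the Weighted Maximum Coverage problem. It is W[2]-hard with respect to the committee size $k$, but fixed-parameter tractable (FPT) under several unrelated structural restrictions. We classify all restrictions that are closed under subgraphs.

Let $\mathcal C$ be a subgraph-closed class, and consider the elections whose incidence graph lies in $\mathcal C$ once identical votes are merged. We prove that CCAV is FPT with respect to $k$ if $\mathcal C$ omits a subdivided clique and has finite *hub number*, and that it is W[1]-hard otherwise. The hub number is the largest number of legs of a caterpillar all of whose blow-ups lie in $\mathcal C$. We obtain corresponding dichotomies for every Thiele rule whose first weight exceeds its second, and for Weighted Partial Dominating Set.

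For an arbitrary class, the dependence on $k$ need not be computable, and one reduction uses advice that depends on the parameter. Neither qualification is needed for classes defined by finitely many forbidden subgraphs.

**Keywords:** multiwinner voting, Chamberlin–Courant approval voting, maximum coverage, Thiele rules, fixed-parameter tractability, dichotomy, W[1]-hard

## 1 Introduction

Approval-based committee rules select a few representatives from a large set of candidates. Three prominent ones are Chamberlin–Courant approval voting (CCAV), proportional approval voting (PAV), and minimax approval voting (MAV). All three are W[1]-hard with respect to the committee size $k$, which is often the smallest number in the input [3, 6, 22].

Yang and Wang [25] therefore combined $k$ with parameters of the *incidence graph*, in which each vote is joined to the candidates it approves. Bounded treewidth makes all three rules tractable. Bounded ballot size helps MAV but neither of the other two. Behind these individual results lies a general question:

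> Which restrictions on the incidence graph make winner determination FPT with respect to $k$?

For CCAV this is also a basic question about Maximum Coverage. That problem is FPT for nowhere dense incidence graphs [10], for sets of bounded size [7], and for covering edges by vertices in triangle-free graphs [1]. None of these three results contains another. In particular, nowhere denseness is not the boundary here, although it is the boundary for first-order model checking on subgraph-closed classes [15].

We answer the question for every class closed under subgraphs. As is usual for preference domains, a class restricts which ballots may occur together, but not how often each is cast.

CCAV turns out to have two sources of hardness. The first is familiar: two-candidate ballots may encode an arbitrary graph. The second involves long ballots. A frequently cast long ballot forces the committee to contain one of its many candidates, and chains of two-candidate ballots can carry this choice to distant parts of the election. The problem is hard if unboundedly many such choices can be brought together. Our main result is an algorithm showing that there is no third source.

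*Organization.* Section 2 fixes the notation. Section 3 reviews earlier work and states the dichotomy, which is summarized in Table 1. Section 4 gives the algorithm and Section 5 the matching hardness results. Section 6 derives consequences, and Section 7 lists open questions.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$.

### 2.1 Elections

An *election* $E=(C,V)$ has a set $C$ of $m$ candidates and a multiset $V$ of $n$ votes. Each vote is a subset of $C$. We write $V(c)$ for the votes that approve $c$.

A *Thiele rule* $\tau$ is given by a computable sequence of rationals $\lambda_1\ge\lambda_2\ge\dots\ge0$. It assigns to a committee $w\subseteq C$ the score
$$\tau(V,w)=\sum_{v\in V}\ \sum_{i=1}^{|v\cap w|}\lambda_i .$$
CCAV has the weights $(1,0,0,\dots)$, and PAV has $\lambda_i=1/i$. A rule is *eventually constant* if $\lambda_{r+1}=\lambda_{r+2}=\cdots$ for some $r$. For CCAV we can take $r=1$.

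> **$\tau$-Multiwinner**
> **Input:** An election $(C,V)$, an integer $k\le m$, and a rational $d$.
> **Question:** Does some $k$-committee $w$ satisfy $\tau(V,w)\ge d$?

For MAV, one asks instead for a $k$-committee within Hamming distance $d$ of every vote. Following [25], we put $\overline k=m-k$, $\triangle_{\mathrm C}=\max_c|V(c)|$, and $\triangle_{\mathrm V}=\max_v|v|$.

### 2.2 Graphs

An *incidence graph* is a bipartite graph with a candidate side and a vote side. We treat a vote-vertex as the set of its neighbors. Subgraphs need not be induced, and isomorphisms preserve the sides. A class is *monotone* if it is closed under isomorphism and under taking subgraphs.

The *ballot graph* of an election is its incidence graph with one vertex for each distinct vote. A problem *on $\mathcal C$* is its restriction to elections whose ballot graph belongs to $\mathcal C$. Thus CCAV-Multiwinner on $\mathcal C$ is Weighted Maximum Coverage on $\mathcal C$: candidates are sets, distinct votes are elements, and multiplicities are weights.

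Two families of graphs govern our results.

**Subdivided cliques.** For $t\ge2$, the graph $S_t$ has $t$ candidates and, for each pair of them, one vote approving exactly that pair. A graph is *$S_t$-free* if it has no subgraph isomorphic to $S_t$.

**Blow-ups of caterpillars.** A *caterpillar* $P$ with *spine length* $p\ge1$ and $h\ge1$ *legs* consists of a path on the nodes $1,\dots,p$ and $h$ further nodes, the legs. Leg $j$ is adjacent to a single spine node $\sigma_j$. Several legs may share a spine node. The *blow-up* $P[s]$ is the following incidence graph.

- Each node of $P$ has a *group* of $s$ candidates.
- For each edge of $P$, and each choice of one candidate from each of its two groups, one vote approves exactly these two candidates. These votes are the *links*.
- For each leg, one vote approves exactly the group of that leg. These votes are the *hubs*.

The *hub number* $h(\mathcal C)$ of a monotone class is the supremum of all $h$ for which some caterpillar $P$ with $h$ legs satisfies $P[s]\in\mathcal C$ for every $s$. If there is no such caterpillar, then $h(\mathcal C)=0$.

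### 2.3 Parameterized Complexity

A problem is FPT with respect to $k$ if one algorithm solves every instance $I$ in time $f(k)\cdot|I|^{O(1)}$. We reduce from three problems that are W[1]-hard with respect to $\kappa$:

- finding a clique of size $\kappa$ [9];
- finding an independent set of size $\kappa$ [9];
- finding $K_{\kappa,\kappa}$ in a bipartite graph [20].

A monotone class may be undecidable, so statements about all such classes need a convention. We allow $f$ to be noncomputable. We also allow the reduction for $h(\mathcal C)=\infty$ to receive, as advice for each $h$, a caterpillar with $h$ legs whose blow-ups all lie in $\mathcal C$.

Neither allowance is needed if $\mathcal C$ is defined by finitely many forbidden subgraphs. If these have at most $z$ vertices, then all blow-ups of $P$ lie in $\mathcal C$ exactly when $P[2z]$ does, and this can be tested.

## 3 Related Works and Our Contributions

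### 3.1 Combined Parameters

CCAV is FPT with respect to $k+\triangle_{\mathrm C}$ [7, 25]. Gupta et al. [16] and Lassota and Sornat [19] extended this to all Thiele rules. Yang and Wang [25] showed that CCAV, PAV, and MAV are FPT with respect to $k$ plus the treewidth $\omega$ of the incidence graph. In contrast, CCAV and PAV remain W[1]-hard with respect to $k$ when $\triangle_{\mathrm V}=2$ [3, 25]. The complexity of PAV with respect to $\overline k+\triangle_{\mathrm C}$ is listed as open in [25].

### 3.2 Graph Classes

Amini, Fomin, and Saurabh [1] gave FPT-algorithms for Partial Vertex Cover on triangle-free graphs and for Partial Dominating Set on graphs excluding a minor. The latter result was extended to classes of bounded expansion by Dreier and Rossmanith [11], and to nowhere dense classes by Dreier, Mock, and Rossmanith [10]. Bounded degeneracy does not suffice [14].

We locate the boundary for all monotone classes.

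**Theorem 1.** *Let $\mathcal C$ be a monotone class, and let $\tau$ be a Thiele rule with $\lambda_1>\lambda_2$. Consider $\tau$-Multiwinner on $\mathcal C$ with parameter $k$, under the convention of Section 2.3.*

1. *Suppose that $\tau$ is CCAV or, more generally, that $\lambda_{r+1}=\lambda_{r+2}=\cdots$. If $\mathcal C$ omits some $S_t$ and $h(\mathcal C)<\infty$, the problem is solvable in time $f(k)\cdot m^{r\cdot h(\mathcal C)}\cdot|I|^{O(1)}$. Otherwise it is W[1]-hard.*
2. *Suppose that $\tau$ is not eventually constant. If $\mathcal C$ omits some $S_t$ and $h(\mathcal C)=0$, the problem is FPT. Otherwise it is W[1]-hard.*

The algorithms do not need $\lambda_1>\lambda_2$, and they accept multiplicities written in binary. The hardness results hold even when every vote is listed separately.

Nowhere dense classes, classes with bounded $\triangle_{\mathrm C}$, and the vertex–edge incidence graphs of triangle-free graphs all omit some $S_t$ and have hub number $0$. They therefore lie at the bottom level of the tractable side. Every higher finite level is also nonempty, and Section 6 shows that the degree of the polynomial is unlikely to be bounded across the levels.

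**Table 1.** Complexity with respect to $k$ on a monotone class $\mathcal C$ of ballot graphs. The last column is from [3, 6, 22]. The others follow from Theorem 1 and Proposition 1.

| | omits some $S_t$, $h(\mathcal C)=0$ | omits some $S_t$, $0<h(\mathcal C)<\infty$ | omits some $S_t$, $h(\mathcal C)=\infty$ | contains all $S_t$, but not all graphs | all graphs |
|---|---|---|---|---|---|
| CCAV | FPT | FPT | W[1]-hard | W[1]-hard | W[2]-hard |
| PAV | FPT | W[1]-hard | W[1]-hard | W[1]-hard | W[1]-hard |
| MAV | FPT | FPT | FPT | FPT | W[2]-hard |

### 3.3 Other Related Works

Approximation is possible under weaker assumptions. Maximum Coverage has parameterized approximation schemes under bounded VC-dimension [4, 18] and for biclique-free incidence graphs [17]. The latter extend to Thiele rules [16]. Some tractable restrictions are not closed under deleting approvals and so fall outside our classification. Examples are the interval domains [2, 21, 23] and bounded twin-width [5].

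Our proofs borrow three ideas. Lemma 1 is the counting argument of Kővári, Sós, and Turán [26]. Lemma 3 extends the argument of [1], which looks for an independent set among the most valuable vertices. Lemma 4 collects solutions of small subproblems over several rounds. In this it resembles progressive exploration [8, 13], and its nested cells resemble the end-homogeneous sequences of Erdős and Rado [12].

## 4 Fixed-Parameter Algorithms

We solve a more general problem. A function on $\{0,\dots,k\}$ is *concave* if its successive differences are nonincreasing. It need not be monotone.

> **Concave Selection**
> **Input:** An incidence graph $G$ with sides $C$ and $V$, an integer $k\le|C|$, and a concave function $g_v:\{0,\dots,k\}\to\mathbb Q$ for each $v\in V$.
> **Task:** Find a $k$-committee $w$ that maximizes $F(w)=\sum_{v\in V}g_v(|v\cap w|)$.

An instance is *$r$-affine* if every $g_v$ is affine on $\{r,\dots,k\}$. To *fix* a set $S$ of candidates means to delete $S$, decrease $k$ by $|S|$, and replace each $g_v(x)$ by $g_v(x+|v\cap S|)$. This preserves concavity and $r$-affinity.

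**Theorem 2.** *There is an algorithm that receives integers $t\ge2$ and $h,r\ge0$, together with an $S_t$-free instance $I$ of Concave Selection that is $r$-affine if $h>0$. It finds an optimal committee in time*
$$f(k,t,h,s)\cdot m^{rh}\cdot|I|^{O(1)}.$$
*Here $f$ is computable, and $s$ is the least positive integer such that $G$ contains no $P[s]$ in which $P$ has $h+1$ legs and spine length at most $(h+1)k$.*

The algorithm does not need to know $s$. Throughout this section, $f$ denotes a computable function that may change from one statement to the next.

### 4.1 Two Counting Lemmas

In an $S_t$-free graph, any $t$ candidates have fewer than $t^2$ common approvers. Otherwise each pair of them could be assigned a vote of its own.

**Lemma 1.** *Suppose that any $t$ candidates have fewer than $t^2$ common approvers. Let $A\subseteq C$ and $\varepsilon>0$ satisfy $\varepsilon|A|\ge2t$. Then at most $t^2(2/\varepsilon)^t$ votes approve at least $\varepsilon|A|$ members of $A$.*

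*Proof.* Choose a $t$-subset of $A$ uniformly at random. Each vote in question contains it with probability at least $((\varepsilon|A|-t)/|A|)^t\ge(\varepsilon/2)^t$. The expected number of votes containing it is less than $t^2$. ∎

The next lemma turns common approvers into pairwise distinct ones.

**Lemma 2.** *Let $H$ be a graph on $[q]$, and let $\delta=q^{-3}$. Let $A_1,\dots,A_q$ be sets of $M\ge1/\delta$ candidates each, not necessarily disjoint. For each edge $ij$ of $H$ and all distinct $a\in A_i$ and $b\in A_j$, let $y_{ij}(a,b)$ be a vote approving $a$ and $b$. Suppose that each of these votes approves at most $\delta M$ members of each $A_l$.*

*Then there are distinct candidates $a_i\in A_i$ such that the votes $y_{ij}(a_i,a_j)$, over all edges $ij$ of $H$, are pairwise distinct.*

*Proof.* Choose the $a_i$ independently and uniformly. For $i\ne j$, the event $a_i=a_j$ has probability at most $1/M\le\delta$. For an edge $ij$ and $l\notin\{i,j\}$, consider the event that $a_i\neq a_j$ and $y_{ij}(a_i,a_j)$ approves $a_l$. It has probability at most $\delta$, because $a_l$ is independent of $(a_i,a_j)$.

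There are fewer than $q^3$ events in total, so some choice avoids them all. For this choice, $y_{ij}(a_i,a_j)$ approves exactly $a_i$ and $a_j$ among the chosen candidates. Different edges therefore receive different votes. ∎

### 4.2 Few Long Votes

**Lemma 3.** *Consider an $S_t$-free instance in which at most $h$ votes approve more than $\ell\ge1$ candidates. Assume that it is $r$-affine if $h>0$. Then it can be solved in time $f(k,t,\ell)\cdot m^{rh}\cdot|I|^{O(1)}$.*

*Proof.* Call a vote *long* if it approves more than $\ell$ candidates, and *short* otherwise.

Suppose first that $g_v$ is affine on its whole domain for every long vote $v$. Two candidates *conflict* if a short vote approves both. There are no $Q=t^3\ell$ pairwise conflicting candidates. Otherwise, Lemma 2 with $H=K_t$ and every $A_i$ equal to this set would give a copy of $S_t$. By Ramsey's theorem, any $2^{Q+k}$ candidates therefore include $k$ without conflicts.

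Assume $k\ge1$, and normalize so that $g_v(0)=0$ for all $v$. Concavity gives
$$F(w)\le\sum_{c\in w}F(\{c\}),$$
with equality if $w$ has no conflicts.

If $m\le2^{Q+k}$, try all committees. Otherwise, let $Z$ consist of the $2^{Q+k}$ candidates with the largest values $F(\{c\})$. A conflict-free $k$-subset of $Z$ is at least as good as every committee disjoint from $Z$. So some optimal committee meets $Z$. We branch on which member of $Z$ to fix. The assumptions survive fixing, and the search tree has depth at most $k$.

Now consider the general case, and let $w^*$ be optimal. For each long vote $v$, choose $\min\{r,|v\cap w^*|\}$ members of $v\cap w^*$. Their union $S$ has size at most $\min\{rh,k\}$. Every long vote with $|v\cap S|<r$ approves no member of $w^*\setminus S$.

We enumerate all sets $S$ of at most this size. For each, we fix $S$ and delete the remaining candidates approved by long votes with $|v\cap S|<r$. We discard the guess if too few candidates remain. Each formerly long vote is now empty or has an affine function, so the first case applies. The best committee over all guesses is optimal. ∎

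### 4.3 The General Case

An instance may contain arbitrarily many long votes. We will apply Lemma 3 to boundedly many subinstances and collect their solutions in a *pool*. Then either some part of an optimal committee can be exchanged for a pooled solution, or the reasons why the exchanges fail fit together into a blow-up of a caterpillar.

**Lemma 4.** *Let the input be as in Theorem 2, with $k\ge1$, and let a positive integer $s$ be given. In time $f(k,t,h,s)\cdot m^{rh}\cdot|I|^{O(1)}$ one can do one of the following:*

- *compute a set $Z$ of at most $f(k,t,h,s)$ candidates that meets some optimal committee;*
- *correctly report that $G$ contains $P[s]$ for some caterpillar $P$ with $h+1$ legs and spine length $(h+1)k$.*

*Proof.* Define
$$p=(h+1)k,\qquad q=s(p+h+1),\qquad \delta=q^{-3},\qquad \varepsilon=\frac{\delta}{2p+h+1},$$
$$M=t^3(2/\varepsilon)^t,\qquad \ell=k(h+1)M,\qquad T=2^{k^2}(2pM+1).$$
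Note that $M$ is an integer and that $\delta M\ge2t$. Call a set $U\subseteq C$ *easy* if at most $h$ votes approve more than $\ell$ members of $U$.

**The pool.** We build sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_T=Z$. When a candidate $b$ enters the pool, it receives a *petal* $\pi(b)\subseteq V(b)$, which never changes afterwards. The *signature* of a candidate $c$ over $Z_\theta$ is
$$\operatorname{sig}_\theta(c)=\{b\in Z_\theta:\pi(b)\cap V(c)\neq\emptyset\}.$$
Round $\theta\in[T]$ has four steps.

1. Let $Y_\theta$ be the set of votes that approve at least $t$ members of $Z_{\theta-1}$. Since $G$ is $S_t$-free, $|Y_\theta|\le t^2|Z_{\theta-1}|^t$.

2. Partition $C\setminus Z_{\theta-1}$ into *cells* according to $\operatorname{sig}_{\theta-1}$.

3. Consider every union $U$ of cells and every $j$ with $1\le j\le\min\{k,|U|\}$ such that $j=1$ or $U$ is easy. Consider also every function $o:V\to\{0,\dots,k-j\}$ that vanishes outside $Y_\theta$. For each such triple $(U,j,o)$, compute a $j$-subset $B\subseteq U$ that maximizes
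$$F_o(B)=\sum_{v\in V}\bigl(g_v(o(v)+|v\cap B|)-g_v(o(v))\bigr).$$
Use enumeration if $j=1$, and Lemma 3 otherwise.

4. Obtain $Z_\theta$ by adding the members of all these sets $B$ to $Z_{\theta-1}$. Give each new member $b$ the petal $\pi(b)=V(b)\setminus Y_\theta$.

The number of triples in a round is bounded by a computable function of $k$, $t$, and $|Z_{\theta-1}|$. Hence $|Z|$ and the running time are within the stated bounds.

**Tame tuples.** Let $(a_1,\dots,a_k)$ be a tuple of candidates outside $Z$, not necessarily distinct. Let $U_\theta(i)$ be the cell containing $a_i$ in round $\theta$.

Define a digraph $D_\theta$ on $[k]$. For $i\neq j$, it has the arc $i\to j$ if some $b\in U_\theta(i)$ enters the pool in round $\theta$ and satisfies $\pi(b)\cap V(a_j)\ne\emptyset$. We call such a candidate $b$ a *witness* of the arc. Later cells take $b$ into account, which gives the following property.

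> $(*)$ If $b$ witnesses $i\to j$ in round $\theta$, and $\theta'>\theta$, then every member of $U_{\theta'}(j)$ is approved by some vote in $\pi(b)$.

By the choice of $T$, some $2pM+1$ rounds have the same digraph $D$. Let $\theta^*$ be the last of these rounds. Let $X$ be a strongly connected component of $D$ that no arc leaves. Make these choices by a fixed rule that depends only on $D_1,\dots,D_T$, and put
$$U^*=\bigcup_{i\in X}U_{\theta^*}(i).$$
The tuple is *tame* if $|X|=1$ or $U^*$ is easy.

Tameness depends only on the signatures $\operatorname{sig}_T(a_i)$. We can therefore decide whether all tuples are tame by examining at most $2^{k|Z|}$ of them. If all are tame, the algorithm returns $Z$. Otherwise it reports a blow-up. Two claims establish correctness.

**Claim 1.** *If all tuples are tame, then some optimal committee meets $Z$.*

Let $w=\{a_1,\dots,a_k\}$ be optimal. We may assume that it is disjoint from $Z$. Use the notation above for the tuple $(a_1,\dots,a_k)$, and put
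$$w_{\rm in}=\{a_i:i\in X\},\qquad w_{\rm out}=w\setminus w_{\rm in}.$$
Let $o(v)=|v\cap w_{\rm out}|$ for $v\in Y_{\theta^*}$, and let $o(v)=0$ otherwise. By tameness, round $\theta^*$ processes the triple $(U^*,|X|,o)$. Let $B$ be the resulting set. It is a nonempty subset of $Z$, and so it is disjoint from $w$.

Suppose that a vote $v\notin Y_{\theta^*}$ approves some $b\in B$. Then $v\in\pi(b)$, and $b\in U_{\theta^*}(i)$ for some $i\in X$. Since no arc leaves $X$, the vote $v$ approves no member of $w_{\rm out}$.

Thus $o(v)=|v\cap w_{\rm out}|$ for every vote $v$ that meets $B$. It follows that
$$F(w_{\rm out}\cup B)-F(w_{\rm out})=F_o(B)\ge F_o(w_{\rm in})\ge F(w)-F(w_{\rm out}).$$
The first inequality holds because $w_{\rm in}$ is an $|X|$-subset of $U^*$. The second holds by concavity, since $o(v)\le|v\cap w_{\rm out}|$ for every $v$. Hence $w_{\rm out}\cup B$ is an optimal committee that meets $Z$. This proves Claim 1.

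**Claim 2.** *If some tuple is not tame, then $G$ contains $P[s]$ for a caterpillar $P$ with $h+1$ legs and spine length $p$.*

For this tuple we have $|X|\ge2$, and there are distinct votes $y_1,\dots,y_{h+1}$ that each approve more than $\ell$ members of $U^*$. These votes will be the hubs.

*The legs.* For each $j\in[h+1]$, there is an $i_j\in X$ such that $y_j$ approves at least $(h+1)M$ members of $U_{\theta^*}(i_j)$. Greedily choose pairwise disjoint sets
$$L_j\subseteq y_j\cap U_{\theta^*}(i_j)\qquad\text{with } |L_j|=M.$$

*The spine.* Since $X$ is strongly connected and has at least two vertices, it contains a directed walk
$$u_1\to u_2\to\dots\to u_{p+1}$$
in which each $i_j$ equals $u_{\sigma_j+1}$ for some $\sigma_j\in[p]$. Indeed, start with an arc into $i_1$, and follow shortest paths to $i_2,\dots,i_{h+1}$ in turn. This uses at most $1+h(k-1)\le p$ arcs, and the walk can then be extended to length $p$. Let $P$ be the caterpillar with spine length $p$ whose $j$th leg is attached at $\sigma_j$.

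There are $2pM$ chosen rounds before $\theta^*$. Divide them, in chronological order, into $p$ blocks of $2M$ rounds. In each round of block $x$, choose one witness of the arc $u_x\to u_{x+1}$. Let $A_x$ be the set of these $2M$ witnesses.

The chosen witnesses enter the pool in different rounds before $\theta^*$, whereas each $L_j$ avoids $Z_{\theta^*-1}$. So all the sets $A_x$ and $L_j$ are pairwise disjoint. Moreover, $(*)$ gives the following.

> $(**)$ Let $b\in A_x$. If $c\in A_{x+1}$, or if $c\in L_j$ with $\sigma_j=x$, then some vote in $\pi(b)$ approves both $b$ and $c$.

*Distinct links.* Let $A$ be the union of all the sets $A_x$ and $L_j$, so that $|A|=(2p+h+1)M$. Call a vote *heavy* if it approves at least $\delta M=\varepsilon|A|$ members of $A$. Each $y_j$ is heavy. By Lemma 1, there are at most $t^2(2/\varepsilon)^t=M/t$ heavy votes.

Every vote belongs to the petals of at most $t$ chosen witnesses. Indeed, these witnesses come from different rounds, and once a vote approves $t$ of them it belongs to $Y_\theta$ in all later rounds. Hence at most $M$ chosen witnesses have a heavy vote in their petal. Shrink each $A_x$ to $M$ witnesses whose petals contain no heavy vote.

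Let $H$ be the graph obtained from $P$ by replacing each node with $s$ vertices and each edge with $K_{s,s}$. It has $q$ vertices. Assign to each vertex the set $A_x$ or $L_j$ of its node, and apply Lemma 2 with the votes supplied by $(**)$. None of these votes is heavy, so the hypothesis of the lemma holds.

We obtain $s$ distinct candidates for each node of $P$, joined by pairwise distinct links. The links differ from the heavy votes $y_1,\dots,y_{h+1}$, and $y_j$ approves all candidates chosen for leg $j$. This is a copy of $P[s]$, which proves Claim 2 and the lemma. ∎

*Proof of Theorem 2.* If $k=0$, return the empty committee. Otherwise, run Lemma 4 with blow-up orders $1,2,\dots$ until it returns a set $Z$. This happens at order $s$ at the latest. For each $z\in Z$, fix $z$ and recurse, and return the best committee found.

Fixing passes to a subgraph and decreases $k$, so the same bound $s$ holds in all recursive calls. The search tree has depth at most $k$ and degree at most $f(k,t,h,s)$. The factor $m^{rh}$ occurs only in the work done at each node. It does not affect the number of nodes. ∎

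## 5 Hardness Results

Fix a Thiele rule $\tau$ with $\eta=\lambda_1-\lambda_2>0$, and define
$$\varphi(x)=\frac1\eta\sum_{i=1}^x(\lambda_1-\lambda_i).$$
Then $\varphi(0)=\varphi(1)=0$, $\varphi(2)=1$, and $\varphi(x)\ge1$ for all $x\ge2$.

### 5.1 Rewards and Penalties

It is convenient to describe reductions through the objective
$$\Phi(w)=\sum_{c\in w}\rho(c)-\sum_{v\in V}\varphi(|v\cap w|),$$
where each candidate $c$ has a rational *reward* $\rho(c)\ge0$.

**Lemma 5.** *Let $\Lambda$ be a common denominator of the numbers $\eta\rho(c)/\lambda_1$, and let $K=\max_c|V(c)|$. By taking $\Lambda$ copies of each vote and adding one-candidate votes, we obtain an election in which every $k$-committee $w$ has score $\Lambda\lambda_1Kk+\Lambda\eta\,\Phi(w)$.*

*Proof.* After copying the votes, add votes $\{c\}$ until each candidate $c$ has exactly $\Lambda(K+\eta\rho(c)/\lambda_1)$ approvers. A vote that approves $x$ committee members contributes $\lambda_1x-\eta\varphi(x)$. The second term vanishes for one-candidate votes. Summing over all votes gives the formula. ∎

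The added votes do not take us out of the relevant classes. If the original ballot graph is a subgraph of $S_t$, the new one is a subgraph of $S_{t+1}$: deleting the spare candidate leaves a one-candidate vote for each other candidate. Likewise, a subgraph of $P[s]$ becomes a subgraph of $P[s+1]$. Here each candidate uses its link to the spare candidate of an adjacent group.

### 5.2 Subdivided Cliques

The following reduction is standard [3]. We include it for completeness.

**Lemma 6.** *If a monotone class $\mathcal C$ contains every $S_t$, then $\tau$-Multiwinner on $\mathcal C$ is W[1]-hard with respect to $k$.*

*Proof.* Given a graph, take its vertices as candidates and its edges as votes, and let all rewards be zero. A $k$-committee satisfies $\Phi(w)\ge0$ exactly when it is an independent set. Apply Lemma 5. ∎

### 5.3 Caterpillars

**Theorem 3.** *Let $P$ be a caterpillar with $h$ legs, and let $\Gamma$ be a graph with vertex set $N$. One can construct, in time $f(P)\cdot|N|^{O(1)}$, an instance of $\tau$-Multiwinner that is a Yes-instance if and only if $\Gamma$ has a clique of size $h$. Its ballot graph is a subgraph of a blow-up of $P$. Its committee size depends only on $P$, and $m+n\le f(P)\cdot|N|^2$. Here $f$ is computable.*

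*Proof.* Each hub will select a vertex of $\Gamma$. We carry all selected vertices to one edge of $P$ and compare them there.

Let $L$ be the number of nodes of $P$, and fix an edge $xy$ of $P$. For each leg $j$, choose a walk with exactly $L$ edges that starts at leg $j$ and whose last edge is $xy$, in either direction. Such a walk exists: go to the nearer end of $xy$, and then move back and forth along this edge.

For $j\in[h]$ and $0\le i\le L$, create a *block* $Q_{j,i}$ containing one candidate for each vertex of $N$. Place this block in the group of the node that walk $j$ reaches after $i$ steps. All blocks are disjoint. Set
$$k=h(L+1),\qquad \rho_i=(k+1)^{L-i},$$
and give every candidate in $Q_{j,i}$ the reward $\rho_i$. Create $k\rho_0$ copies of each of the following votes.

- *Selection votes.* For each $j$, a vote approves exactly $Q_{j,0}$.
- *Transport votes.* For each $j$, each $i\in[L]$, and all distinct $a,b\in N$, a vote approves the copy of $a$ in $Q_{j,i-1}$ and the copy of $b$ in $Q_{j,i}$.
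- *Test votes.* One of the last two blocks of walk $j$ lies at $x$ and the other at $y$. Call them $Q_j^x$ and $Q_j^y$. For all $j<j'$, and all $a,b\in N$ that are equal or nonadjacent, a vote approves the copy of $a$ in $Q_j^x$ and the copy of $b$ in $Q_{j'}^y$.

The selection votes are subsets of distinct hubs. Every other vote approves two candidates in adjacent groups. So the ballot graph is a subgraph of $P[k|N|]$. We show that $\Gamma$ has a clique of size $h$ if and only if some $k$-committee $w$ satisfies
$$\Phi(w)\ge h\sum_{i=0}^L\rho_i. \tag{1}$$

$(\Rightarrow)$ Given a clique $\{a_1,\dots,a_h\}$, select the copy of $a_j$ in every block $Q_{j,i}$. No vote approves two selected candidates, so (1) holds with equality.

$(\Leftarrow)$ Let $w$ satisfy (1). Its total reward is at most $k\rho_0$. If some vote approved two members of $w$, the copies of this vote would subtract at least $k\rho_0$, contradicting (1). So every vote approves at most one member of $w$.

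We prove by induction on $i$ that $w$ has exactly one member in each block $Q_{j,i}$. Assume this for all smaller indices. Each $Q_{j,i}$ contains at most one member of $w$. For $i=0$, this follows from the selection vote. For $i>0$, the transport votes permit only the copy of the vertex selected in $Q_{j,i-1}$.

The members of $w$ in blocks with index greater than $i$ have total reward at most $k\rho_i/(k+1)<\rho_i$. If $w$ missed some $Q_{j,i}$, we would therefore have
$$\Phi(w)<h\sum_{i'<i}\rho_{i'}+(h-1)\rho_i+\rho_i,$$
which contradicts (1). This completes the induction.

By the transport votes, $w$ selects copies of a single vertex $a_j$ all along walk $j$. By the test votes, $a_1,\dots,a_h$ are distinct and pairwise adjacent.

Finally, apply Lemma 5. The numbers $\Lambda$, $k$, and $\rho_0$ depend only on $P$ and the rule, and $K\le f(P)|N|$. The size bound follows. ∎

If the weights keep decreasing, a single hub can regulate a large part of the committee. One leg is then enough.

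**Lemma 7.** *If $\tau$ is not eventually constant and a monotone class $\mathcal C$ has $h(\mathcal C)\ge1$, then $\tau$-Multiwinner on $\mathcal C$ is W[1]-hard with respect to $k$.*

*Proof.* By monotonicity, $\mathcal C$ contains all blow-ups of the caterpillar with one leg and one spine node.

Given a bipartite graph and an integer $\kappa$, compute the least $q\ge\kappa$ with $\lambda_q>\lambda_{q+1}$. Add $q-\kappa$ vertices to each side, each adjacent to the entire opposite side. Let $N_1$ and $N_2$ be the resulting sides. The new graph contains $K_{q,q}$ if and only if the old one contains $K_{\kappa,\kappa}$.

Take $N_1\cup N_2$ as the candidates, and set $k=2q$. Create one vote approving $N_1$, and one vote $\{a,b\}$ for each nonadjacent pair $a\in N_1$, $b\in N_2$. Give the members of $N_2$ reward $0$, and give the members of $N_1$ reward
$$\rho=\frac{\lambda_1-(\lambda_q+\lambda_{q+1})/2}{\eta}.$$
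Let $\psi(x)=x\rho-\varphi(x)$. The difference $\psi(x)-\psi(x-1)$ is positive for $x\le q$ and negative for $x>q$. So $q$ is the unique maximizer of $\psi$.

The value $\Phi(w)$ equals $\psi(|w\cap N_1|)$ minus the number of nonadjacent pairs between $w\cap N_1$ and $w\cap N_2$. Hence a $k$-committee satisfies $\Phi(w)\ge\psi(q)$ exactly when it induces $K_{q,q}$. Apply Lemma 5. ∎

### 5.4 The Dichotomy

*Proof of Theorem 1.* Suppose that $\mathcal C$ omits $S_t$ and has finite hub number $h$. On the ballot graph, put
$$g_v(x)=\mu(v)\sum_{i=1}^x\lambda_i,$$
where $\mu(v)$ is the multiplicity of $v$. These functions are concave, and in part 1 the instance is $r$-affine.

Every caterpillar with $h+1$ legs has a blow-up outside $\mathcal C$. Only finitely many of these caterpillars have spine length at most $(h+1)k$. Since $\mathcal C$ is monotone, the number $s$ in Theorem 2 is bounded on $\mathcal C$ by a function of $k$. Theorem 2 now gives the algorithm in part 1 and, when $h=0$, the algorithm in part 2.

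If $\mathcal C$ contains every $S_t$, hardness follows from Lemma 6. If $h(\mathcal C)=\infty$, then for every $h$ there is a caterpillar with exactly $h$ legs whose blow-ups all lie in $\mathcal C$, because surplus legs can be deleted. Theorem 3 then reduces Clique to the problem. The remaining case of part 2 is Lemma 7. ∎

## 6 Consequences

### 6.1 The Degree of the Polynomial

Let $\mathcal B_h$ be the class of incidence graphs with no $h+1$ vertex-disjoint cycles of length six. It omits $S_{3h+3}$.

Its hub number is exactly $h$. The links of a blow-up form a bipartite graph on the candidates, so every six-cycle uses a hub. Conversely, each leg gives a six-cycle through its hub, two of its candidates, and a spine candidate. In a large blow-up these cycles can be chosen disjoint.

**Corollary 1.** *For every $h$, CCAV-Multiwinner on $\mathcal B_h$ is FPT with respect to $k$. If it is solvable on every $\mathcal B_h$ in time $f_h(k)(m+n)^c$, with $c$ independent of $h$, then Clique is nonuniformly FPT.*

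*Proof.* The first statement follows from Theorem 1. For the second, apply Theorem 3 to any caterpillar with $h$ legs. For each fixed $h$, this detects cliques of size $h$ in polynomial time, with a degree that does not depend on $h$. ∎

This contrasts with nowhere dense classes, on which Partial Dominating Set takes almost linear time for each fixed $k$ [10].

### 6.2 Partial Domination

In Weighted Partial Dominating Set, the vertices of a graph have nonnegative integer weights. The task is to choose $k$ vertices whose closed neighborhood has maximum weight. For a class $\mathcal G$ of ordinary graphs, let $\mathcal C(\mathcal G)$ consist of the incidence graphs whose underlying graph is in $\mathcal G$.

**Corollary 2.** *Let $\mathcal G$ be closed under subgraphs. Under the convention of Section 2.3, Weighted Partial Dominating Set on $\mathcal G$ is FPT with respect to $k$ if $\mathcal C(\mathcal G)$ omits some $S_t$ and has finite hub number. Otherwise it is W[1]-hard.*

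*Proof.* For hardness, take a CCAV instance on $\mathcal C(\mathcal G)$ and discard its empty votes. In its ballot graph, give the candidates weight zero and give the votes their multiplicities. A selected vote-vertex dominates only its own weight. It can therefore be replaced by an adjacent candidate, or by any unselected candidate if an adjacent one is already selected. The two optima agree.

For the algorithm, associate with each $\Gamma\in\mathcal G$ an incidence graph whose two sides are copies of the vertex set. Two copies are incident if the vertices are equal or adjacent in $\Gamma$. The problem is Weighted Maximum Coverage on this graph. Let $\mathcal C'$ be the monotone closure of all these incidence graphs. It suffices to show that if $\mathcal C'$ contains all subdivided cliques, or all blow-ups of a caterpillar $P$, then so does $\mathcal C(\mathcal G)$.

Take a copy of $S_z$ or $P[z]$, with $z$ large, in the incidence graph associated with some $\Gamma\in\mathcal G$. Refer to the votes of $S_z$ as links as well. Each vertex of $\Gamma$ occurs in the copy at most once as a candidate and at most once as a vote. In particular, only $O(z)$ of the $\Theta(z^2)$ links coincide, as vertices of $\Gamma$, with one of their own two candidates.

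Choose a subcopy of fixed order uniformly at random. It contains such a link with probability $O(1/z)$. The probability that a hub coincides with a chosen candidate is also $O(1/z)$. So is the probability that a chosen link coincides with a third chosen candidate. Hence some subcopy uses pairwise distinct vertices of $\Gamma$. All of its incidences are then edges of $\Gamma$, so it lies in $\mathcal C(\mathcal G)$. ∎

### 6.3 The Parameter $\overline k$ and MAV

Theorem 2 permits decreasing functions, so it can also select the losers. This settles the entry for PAV and $\overline k+\triangle_{\mathrm C}$ in the table of Yang and Wang [25].

**Corollary 3.** *PAV-Multiwinner is FPT with respect to $\overline k+\triangle_{\mathrm C}$ and with respect to $\overline k+\omega$.*

*Proof.* Discard empty votes, and select the $\overline k$ losers. For $x\le|v|$, put $g_v(x)=\sum_{i=1}^{|v|-x}1/i$, and continue with slope $-1$ beyond $|v|$. These functions are concave, so Theorem 2 applies with $h=0$.

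In $S_t$, both the largest candidate degree and the treewidth are at least $t-1$. In any $P[s]$, both are at least $s$. If $z$ denotes $\triangle_{\mathrm C}$ or $\omega$, we can therefore take $t=z+2$, and we have $s\le z+1$. ∎

The last row of Table 1 follows from the usual branching for domination in biclique-free graphs; compare [24].

**Proposition 1.** *MAV-Multiwinner is FPT with respect to $k$ on every monotone class that does not contain all incidence graphs.*

*Proof.* Such a class omits $K_{t,t}$ for some $t\ge2$. Each distinct vote $v$ must approve at least $\lceil(k+|v|-d)/2\rceil$ committee members. Given a partial committee, let $V^+$ consist of the distinct votes whose demand is not yet met.

Suppose that $|V^+|\ge2tk$. Every valid completion adds a candidate approved by at least $|V^+|/k$ of these votes. By Lemma 1 with the sides exchanged, there are at most $t^2(2k)^t$ such candidates. We branch on them, to depth at most $k$.

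If $|V^+|<2tk$, group the remaining candidates by their approvers in $V^+$. Keep at most $k$ candidates from each group, and try all completions. ∎

## 7 Conclusion

We have classified the parameterized complexity of CCAV with respect to the committee size on every monotone class of ballot graphs. Subdivided cliques and blow-ups of caterpillars with unboundedly many legs account for all the hardness. The same two families yield dichotomies for all Thiele rules with $\lambda_1>\lambda_2$ and for Weighted Partial Dominating Set.

The function $f$ in Theorem 2 is a tower of exponentials, so the algorithm identifies the boundary without being practical. Reducing this dependence is a natural next step. Two further questions concern the limits of the classification. In both settings our algorithm still applies, but our reductions do not.

**Open Question 1.** *What is the classification when identical votes are not merged, so that the class also restricts multiplicities?*

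**Open Question 2.** *What is the classification for nonconstant Thiele rules with $\lambda_1=\lambda_2$?*
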